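\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Global Stability of Queuing Networks Is Not Determined by the Fluid Model:\\ A Three-Station Counterexample with Bounded Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A queuing network is globally stable if it is stable under every non-idling head-of-line policy. The standard sufficient condition is stability of the fluid model, which involves mean values only. Gamarnik and Hasenbein (2005) proved a converse for two stations: global rate stability implies weak stability of the fluid model. We show that this converse fails for three stations. Our example is a re-entrant line with eight classes and Poisson arrivals. If its service times are constant, or confined to short intervals around their means, then it is globally stable at every load below one, with exponential moments that are uniform over all policies. Yet at every load in $[0.92,1)$ its fluid model is not weakly stable, and with exponential service times of the same means a suitable non-idling policy makes the number of jobs grow linearly. In a version with $J$ stations this happens at every load in $[3/\sqrt{J-2},1)$. An arbitrarily small mean-preserving change in one service time density has the same effect. Thus Lipschitz dependence of the densities on a parameter, which yields a Lipschitz continuous solution of the Poisson equation for a single light-tailed queue, need not even preserve the existence of a steady state near a globally stable network.
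\end{abstract}

\section{Introduction}

Stochastic approximation in a Markovian framework \cite{BMP} tunes a system while it is running. Its first requirement is that the system stay stable whatever the tuning does. Car\`e, Cs\'aji, Gerencs\'er, Gerencs\'er and R\'asonyi \cite{CCGGR} secure this by a drift condition with a common Lyapunov function. Building on \cite{HM}, they then prove that the solution of the Poisson equation is Lipschitz continuous in the parameter. For a single queue they verify their assumptions from an inequality between mean values, an exponential moment, and Lipschitz dependence of a density on the parameter. They propose networks with feedback control as the next case to be studied.

For a network, stability under every non-idling feedback rule is known as \emph{global stability}. A load below one at each station does not suffice \cite{LK}. The accepted replacement is a condition on the \emph{fluid model}, a deterministic system built from the mean values. Stability of the fluid model implies positive recurrence under mild assumptions \cite{Dai}, and its weak stability implies rate stability \cite{Chen}. Gamarnik and Hasenbein \cite{GH} proved the converse of the second implication for two stations, so in that case the mean values decide global rate stability. Their work left open the case of more stations.

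The \emph{contribution} of this paper is a negative answer for every number $J\ge3$ of stations. We give an explicit network with Poisson arrivals and the following properties, where $\rho<1$ is the load of the busiest station and all policies are head-of-line.
\begin{itemize}
\item With constant or nearly constant service times it is stable under every non-idling policy, for every $\rho<1$ (Theorem \ref{thm:stable}).
\item If $\rho\ge0.92$, or if $\rho\ge3/\sqrt{J-2}$, its fluid model is not weakly stable. With exponential service times of the same means, some non-idling policy makes it diverge linearly (Theorem \ref{thm:unstable}).
\item For $J=3$ and $\rho\ge 0.92$, we give a family of service time densities, Lipschitz in $\theta\in(-1,1)$ and with constant means, and one feedback policy, such that a steady state exists for $\theta=0$ only (Corollary \ref{cor:theta}).
\end{itemize}
So the restriction to two stations in \cite{GH} cannot be relaxed. For large $J$ the fluid model gives the wrong answer on almost the whole range of subcritical loads.

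We briefly describe the mechanism. Each job starts and ends at station 1, and in between crosses the other stations, which we call the \emph{middle}. With regular service times, station 1 releases jobs at least about one time unit apart. At this spacing they do not meet in the middle, once the initial congestion has cleared, so a policy has no choices to make there. The fluid model does not see the spacing. While station 1 works off a backlog, an oscillation in the middle can grow from zero amplitude through infinitely many switches in finite time. It withholds work from station 1, which then idles, and the backlog returns larger than before. The oscillation dies out in each round and has to be started again. Irregular service times can start it, and regular ones cannot.

For a \emph{fixed} policy, discrepancies between a network and its fluid model are well known. Bramson \cite{Br99} found a stable network with an unstable fluid model. Dai, Hasenbein and Vande Vate \cite{DHV} studied a two-station line under one non-preemptive priority rule, and showed that it is stable with constant times and unstable with exponential ones. This is the closest earlier example. Our classes 2--6 have the layout of their line, whose fluid instability comes from the push start effect of \cite{DV}. Their network is not globally stable, by \cite{GH}. The new step is to place such a line behind a server that spaces its input, and to make the instability of the whole network depend on restarting it again and again. We also borrow the blocking of a fast class by a slow one from \cite{LK}, and the use of many stations to lower the load from \cite{Br94}.

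The paper is organized as follows. Section \ref{sec:GH} recalls the fluid model, and Section \ref{sec:design} defines the network. Section \ref{sec:stable} proves global stability. Section \ref{sec:fluid} analyzes the fluid model under a few priority rules, and Section \ref{sec:unstable} turns this analysis into a destabilizing policy. Section \ref{sec:theta} treats the dependence on a parameter. A short discussion follows. The theorems are proved in the main text, and the remaining details are in the Appendix.

\section{On a Theorem of Gamarnik and Hasenbein}\label{sec:GH}

We need only re-entrant lines; see \cite{Br08} for general networks. There are $J$ single-server stations and $K$ classes, and $\mathcal C_j$ is the set of classes served at station $j$. Jobs arrive according to a Poisson process $A(t)$ of rate $\alpha>0$, pass through the classes $1,\dots,K$ in this order, and leave. Job $i$ requires $s_{k,i}>0$ units of service in class $k$. These variables are independent of each other and of the arrivals. For fixed $k$ they are distributed as a variable $s_k$ with mean $m_k$. The number of jobs in class $k$ is $X_k(t)$, and $|\cdot|$ is the $\ell^1$ norm. The load is $\rho=\alpha\max_j\sum_{k\in\mathcal C_j}m_k$.

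As usual, all policies are \emph{head-of-line}: in each class only the oldest job can receive service. A server may split its unit capacity among its classes in any way, and interrupted service is resumed later. A policy is \emph{non-idling} if each server works at full capacity whenever its station holds a job. An initial state consists of finitely many jobs in arbitrary classes, and the oldest job of each class may be partly served. Jobs cannot overtake each other. We number them $1,2,\dots$, starting from the most advanced one.

\begin{definition}
The network is \emph{globally rate stable} if $|X(t)|/t\to0$ almost surely, for every initial state and every non-idling policy.
\end{definition}

\begin{definition}
A \emph{fluid solution} consists of functions $q_1,\dots,q_K$ and nondecreasing Lipschitz functions $D_1,\dots,D_K$ with $D_k(0)=0$ such that, with $D_0(t)=\alpha t$,
\begin{equation}\label{eq:balance}
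q_k(t)=q_k(0)+D_{k-1}(t)-D_k(t)\ge0,
\end{equation}
and such that for each station $j$ and almost every $t$
\begin{equation}\label{eq:capacity}
\sum_{k\in\mathcal C_j}m_k\dot D_k(t)\le1,\quad\text{with equality if }\sum_{k\in\mathcal C_j}q_k(t)>0.
\end{equation}
The fluid model is \emph{weakly stable} if every solution with $q(0)=0$ has $q\equiv0$.
\end{definition}

\begin{proposition}[\cite{Chen}]\label{prop:chen}
If the fluid model is weakly stable, then the network is globally rate stable.
\end{proposition}

Indeed, by the strong law of large numbers, almost surely every sequence $r\to\infty$ has a subsequence along which $X(r\,\cdot)/r$ converges locally uniformly to a fluid solution with $q(0)=0$.

Gamarnik and Hasenbein \cite{GH} prove the converse for $J=2$, under large deviation assumptions on the interarrival and service times. They make the network follow a divergent fluid solution, which for two stations can be cut into finitely many simple pieces. We do not use their theorem.

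\section{Design of the Network}\label{sec:design}

Fix $J\ge3$ and let $K=2J+2$. The route visits the stations in the order
\[
1,\ 2,\ 3,\quad 2,2,\quad 3,3,\quad\dots,\quad J,J,\quad 1 .
\]
Thus $\mathcal C_1=\{1,K\}$, $\mathcal C_2=\{2,4,5\}$, $\mathcal C_3=\{3,6,7\}$, and $\mathcal C_j=\{2j,2j+1\}$ for $j\ge4$. Put
\[
\eps=10^{-4},\qquad m=\tfrac12-2\eps .
\]
Let $m_1=m_K=1$. For $1<k<K$, let $m_k=m$ if $k$ is even and $m_k=\eps$ if $k$ is odd. For $J=3$ this gives:
\begin{center}
\begin{tabular}{l|cccccccc}
class&1&2&3&4&5&6&7&8\\ \hline
station&1&2&3&2&2&3&3&1\\
mean service time&1&$m$&$\eps$&$m$&$\eps$&$m$&$\eps$&1
\end{tabular}
\end{center}
Stations $2,\dots,J$ form the middle. A job brings mean work $2$ to station 1, whereas
\begin{equation}\label{eq:light}
\sum_{k\in\mathcal C_j}m_k\le1-3\eps,\qquad j=2,\dots,J.
\end{equation}
Hence $\rho=2\alpha$. We assume $\rho<1$ throughout. We compare two kinds of service time distributions with these means.

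\begin{assumption}[Regular Service Times]\label{as:reg}
For every class $k$ we have $|s_k-m_k|\le\eta$ almost surely, where $\eta=\eps/(2K)$.
\end{assumption}

\begin{assumption}[Irregular Service Times]\label{as:irr}
The mean residual times $\E[\,s_k-t\mid s_k>t\,]$ are bounded over all $k$ and all $t\ge0$ with $\PP(s_k>t)>0$. Moreover, $\PP(s_1<\delta)>0$ for every $\delta>0$.
\end{assumption}

Constant service times satisfy Assumption \ref{as:reg}, and exponential ones satisfy Assumption \ref{as:irr}. The first part of Assumption \ref{as:irr} also holds for all bounded distributions.

In what follows, $C$ and $a$ denote positive constants that may change from line to line. They never depend on the policy or on the initial state.

\section{Global Stability under Regular Service Times}\label{sec:stable}

Let $n=|X(0)|$, and let $T$ be the least positive integer such that
\begin{equation}\label{eq:T}
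T>\tfrac32\,(n+A(T)).
\end{equation}
This variable does not depend on the policy. Since $\alpha<1/2$, Chernoff's bound with exponent $1/4$ gives, for integers $t\ge1$,
\begin{equation}\label{eq:Ttail}
\PP(T>t)\le\PP\big(A(t)\ge\tfrac23t-n\big)\le e^{\,n/4-t/50}.
\end{equation}
Put $\nu=3^{J-3}T$. Call the jobs $1,\dots,\nu$ \emph{early} and the other jobs \emph{late}.

\begin{lemma}\label{lem:alone}
Under Assumption \ref{as:reg} and any non-idling policy, a late job never shares a station of the middle with another job.
\end{lemma}

The proof has two parts. Stations 2 and 3 must be empty together at some time up to $T$. After that time, each job finishes its last visit to either of them before its successor begins its first visit there. Details are in the Appendix.

Our first main result follows. Its proof is pathwise, so it covers even policies that know the future.

\begin{theorem}\label{thm:stable}
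Consider the network of Section \ref{sec:design} with $J\ge3$ and $\rho<1$, and let Assumption \ref{as:reg} hold. Then the network is globally rate stable. Moreover, there are $\chi>0$ and $C<\infty$ such that for every initial state with $n$ jobs and every non-idling head-of-line policy
\begin{equation}\label{eq:moments}
\sup_{t\ge0}\E\,e^{\chi|X(t)|}\le e^{C(n+1)},\qquad \E\,e^{\chi\tau}\le e^{C(n+1)},
\end{equation}
where $\tau$ is the first time at which the network is empty.
\end{theorem}

\begin{proof}
\emph{Step 1.} We show that the middle is nearly empty most of the time. As $m+\eps+2\eta\le1/2$, a job needs at most $J/2$ units of service in the middle. By Lemma \ref{lem:alone}, a late job crosses the middle within that time. Departures from class 1 are at least $1-\eta\ge3/4$ apart. So the middle never holds more than $2J/3+1\le J$ late jobs.

Let $\mathcal E$ be the set of times at which the middle holds an early job. A station of the middle that holds an early job holds no late job, so it works on early jobs at full capacity. Hence $\mathrm{Leb}(\mathcal E)\le J\nu/2$.

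\emph{Step 2.} We compare station 1 with a single queue. Let $W(t)$ be the work that station 1 has yet to do on the jobs present in the network at time $t$. Every job, except perhaps the oldest one in class $K$, contributes at least $1/2$ to it. Thus
\begin{equation}\label{eq:XW}
|X(t)|\le2W(t)+1 .
\end{equation}
Let $Y(t)$ be the workload of an M/G/1 queue that starts empty, has the same arrivals, and has service times $s_{1,i}+s_{K,i}$. Its load is $\rho<1$, and it does not depend on the policy. The processes $W$ and $Y$ have the same jumps, so $W-Y$ is Lipschitz, with derivative
\[
\one\{\text{station 1 is empty}\}-\one\{Y=0\}.
\]
If station 1 is empty at a time outside $\mathcal E$, then $W\le2J$ by Step 1. Therefore $Z=(W-Y-2J)^+$ satisfies
\[
\dot Z\le\one_{\mathcal E}-\one\{Y=0,\ W>2J\}\quad\text{almost everywhere.}
\]
Also $Z(0)\le3n\le3T$. Integrating, we get for all $t$
\begin{equation}\label{eq:key}
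Z(t)+\mathrm{Leb}\{s\le t:\ Y(s)=0,\ W(s)>2J\}\le\Gamma,\qquad\Gamma:=3T+J\nu .
\end{equation}
In particular,
\[
|X(t)|\le2\,(Y(t)+2J+\Gamma)+1 .
\]
For a stable M/G/1 queue with bounded service times, $Y(t)/t\to0$ almost surely, $\sup_t\E e^{aY(t)}<\infty$ for small $a$, and the busy period has a finite exponential moment; see \cite{Asm}. The variable $\Gamma$ is a fixed multiple of $T$. Rate stability follows, and so does the first bound in \eqref{eq:moments}, by \eqref{eq:Ttail} and the Cauchy--Schwarz inequality.

\emph{Step 3.} We bound $\tau$. If $W(s)\le2J$, then by \eqref{eq:XW} there are at most $4J+1$ jobs, each needing at most $J+2$ units of service in total. Without further arrivals, the network then empties within time $\ell_0=(4J+1)(J+2)$.

Call an idle period of the M/G/1 queue \emph{long} if it lasts more than $\ell_0+1$. If the network is never empty during a long idle period, then $W>2J$ throughout its first unit of time. By \eqref{eq:key} this happens at most $\Gamma$ times. Hence $\tau\le G_{\Gamma+1}$, where $G_i$ is the end of the $i$-th long idle period.

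The $G_i$ form a delayed renewal process. Its increments are geometric sums of idle and busy periods, so they have a finite exponential moment. For small $a>0$, with $G_0=0$, we have
\[
\PP(\tau>t)\le\PP(\Gamma\ge\lfloor at\rfloor)+\PP(G_{\lfloor at\rfloor}>t)\le Ce^{\,n/4-a't}
\]
for some $a'>0$. This gives the second bound in \eqref{eq:moments}.
\end{proof}

\begin{remark}\label{rem:regen}
Suppose that the policy does not anticipate and forgets its past whenever the network is empty, as the usual disciplines do. Then Theorem \ref{thm:stable} shows that $X$ is regenerative, and that its cycle length has a finite exponential moment. So the network is also stable in the sense of positive recurrence.
\end{remark}

\section{Analysis of the Fluid Model}\label{sec:fluid}

A \emph{priority rule} ranks the classes at each station, and each server works on its highest ranked nonempty class, with preemption. A fluid solution \emph{obeys} the rule on an interval if, for almost every $t$ in it and every class $k$,
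\begin{equation}\label{eq:priority}
q_k(t)>0\quad\Longrightarrow\quad\sum_l m_l\dot D_l(t)=1,
\end{equation}
where $l$ runs over the classes at the station of $k$ that are ranked at least as high as $k$. A \emph{schedule} is a finite list of priority rules, each with a duration. We use the following rules.
\begin{itemize}
\item Rule $\mathsf L$ is last buffer first served: higher-numbered classes are ranked higher.
\item Rule $\mathsf F$ agrees with $\mathsf L$, except that classes 1 and 3 come first at their stations, and station 2 uses the order $4,2,5$.
\item Rule $\mathsf B_j$, for $3\le j\le J$, agrees with $\mathsf L$, except that classes $1$, $2j-1$ and $2j$ come first at their stations.
\end{itemize}
The size of the oscillation will be measured by
\[
h=q_2+q_3+q_4,\qquad H=X_2+X_3+X_4 .
\]

The next three lemmas assume only lower bounds on the initial state. This lets us ignore whatever else is in the network. The first lemma says that a small value of $h$ keeps station 2 away from class 5 for a long time.

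\begin{lemma}\label{lem:fill}
Let a fluid solution obey $\mathsf F$ on $[0,b]$. Suppose that $q_1(0)\ge(1-\alpha)b$ and $m\,h(0)>4\eps b$. Then $q_5(t)\ge t$ for $0\le t\le b$.
\end{lemma}

The second lemma says that a stock in a fast class blocks the next station.

\begin{lemma}\label{lem:block}
Let a fluid solution with $q_{2j-1}(0)\ge b$ obey $\mathsf B_j$ on $[0,t_0]$, where $t_0\le mb$. Then on this interval station $j$ gives its full capacity to class $2j$. In particular, $q_{2j+1}(t_0)\ge t_0/m$.
\end{lemma}

The third lemma says that the content of the middle blocks the entrance. Its proof is the usual argument for last buffer first served, as in \cite{DW}.

\begin{lemma}\label{lem:drain}
Let a fluid solution with $q_2(0)+\dots+q_K(0)\ge M$ obey $\mathsf L$ on $[0,M]$. Then on this interval station 1 gives its full capacity to class $K$.
\end{lemma}

The proofs are in the Appendix. We combine the lemmas into two schedules. The \emph{short schedule} uses $\mathsf F$ for time $7$ and then $\mathsf B_3$ for time $3$. To define the other one, put
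\begin{equation}\label{eq:kappa}
b=\frac{0.97}{1-\alpha},\qquad M=b\,\big(1+\alpha m(J-2)\big),\qquad\kappa=\alpha M .
\end{equation}
The \emph{long schedule} uses $\mathsf F$ for time $b$, then $\mathsf B_3,\dots,\mathsf B_J$ for time $mb$ each, and finally $\mathsf L$ for time $M$.

\begin{remark}\label{rem:kappa}
The number $\kappa$ increases with $\alpha$ and with $J$. For $J=3$ and $\alpha=0.46$ it exceeds $1.016$. Also $\kappa>0.97\,m\alpha^2(J-2)$, and $0.97\,m\cdot\frac94>1$. Hence $\kappa>1$ if $\rho\ge0.92$, and also if $\rho\ge3/\sqrt{J-2}$.
\end{remark}

\begin{proposition}\label{prop:schedules}
\textup{(i)} If a fluid solution obeys the short schedule, with $q_1(0)\ge10$ and $h(0)\ge1/2$, then $h(10)\ge3$.

\textup{(ii)} Let $\kappa>1$. If a fluid solution obeys the long schedule, with $q_1(0)\ge0.97$ and $h(0)\ge0.0019$, then $|q|\ge0.97$ throughout, and $q_1\ge\kappa$ at the end.
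\end{proposition}

\begin{proof}
(i) Class 1 stays nonempty, so $\dot D_1=1$. Since $m/2>28\eps$, Lemma \ref{lem:fill} gives $q_5(7)\ge7$. Since $3<7m$, Lemma \ref{lem:block} shows that class 3 is not served during $[7,10]$. So $q_2+q_3$ grows by $3$ in this interval.

(ii) We have $b\le1.94$, and hence $4\eps b<0.0008<0.0019\,m$. By Lemma \ref{lem:fill}, $q_5(t)\ge t$ on $[0,b]$. On this interval $q_1+q_5\ge0.97-(1-\alpha)t+t\ge0.97$.

By Lemma \ref{lem:block} and induction on $j$, the phase $\mathsf B_j$ starts with $q_{2j-1}\ge b$ and ends with $q_{2j+1}\ge b$, and class $2j+1$ is not served during it. Class 1 has priority in this phase, so almost everywhere $\dot D_1=1$ if $q_1>0$, and $\dot D_1=\alpha$ if $q_1=0$. Thus $q_2+\dots+q_{2j+1}$ grows at rate at least $\alpha$ during $\mathsf B_j$. It follows that the middle holds at least $b$ throughout these $J-2$ phases, and at least $b+\alpha(J-2)mb=M$ at their end.

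By Lemma \ref{lem:drain}, at time $t$ of the last phase we have $q_1\ge\alpha t$ and $q_2+\dots+q_K\ge M-t$. So $|q|\ge\alpha M=\kappa$ during this phase, and $q_1\ge\kappa$ at its end.
\end{proof}

\section{Instability under Irregular Service Times}\label{sec:unstable}

Policies in this section are non-anticipating: they use only past arrivals, service completions and allocations. To run a schedule \emph{at scale $c$} means to multiply all its durations by $c$. We need the standard fluid approximation, cf.\ \cite{Dai}, in a form that is uniform over initial states.

\begin{lemma}\label{lem:approx}
Let Assumption \ref{as:irr} hold. Fix a schedule of total length $\ell$, and fix $\delta>0$. Suppose that the schedule is run from a finite stopping time $\sigma$, at a scale $c>0$ known at that time. Then, with conditional probability at least $1-Ce^{-ac}$ given the past at $\sigma$, there is a fluid solution that obeys the schedule and satisfies
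\[
\sup_{0\le t\le\ell}\big|X(\sigma+ct)/c-q(t)\big|\le\delta .
\]
The constants depend only on the schedule, on $\delta$ and on the network.
\end{lemma}

The next lemma is the only place where the second part of Assumption \ref{as:irr} is used. Its proof waits for a run of very short services in class 1.

\begin{lemma}\label{lem:seed}
Let Assumption \ref{as:irr} hold. There is $r<\infty$, and for each integer $d\ge1$ there is $p_d>0$, with the following property. If $X_1(\sigma)>d$ at a finite stopping time $\sigma$, and rule $\mathsf F$ is used from then on, then with conditional probability at least $p_d$ we have $H\ge d$ at some time in $[\sigma,\sigma+r]$.
\end{lemma}

Both lemmas are proved in the Appendix. We can now state the second main result.

\begin{theorem}\label{thm:unstable}
Consider the network of Section \ref{sec:design} with $J\ge3$ and $\rho<1$. Suppose that $\kappa>1$ in \eqref{eq:kappa}; this holds if $\rho\ge0.92$ or $\rho\ge3/\sqrt{J-2}$. Under Assumption \ref{as:irr} there is a non-anticipating, non-idling head-of-line policy such that, from every initial state,
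\begin{equation}\label{eq:linear}
\liminf_{t\to\infty}\frac{|X(t)|}{t}>0\quad\text{almost surely.}
\end{equation}
The policy switches among the preemptive priority rules of Section \ref{sec:fluid}, and it forgets its past whenever the network is empty.
\end{theorem}

\begin{proof}
All probabilities below are conditional on the past at the start of the operation in question.

\emph{Step 1: doubling.} Suppose that $H\ge c$ and $X_1\ge11c$. Run the short schedule at scale $c$, which takes time $10c$. Call this a \emph{doubling at level $c$}, and call it successful if it ends with $H\ge2c$. By Lemma \ref{lem:approx} with $\delta=1/2$ and Proposition \ref{prop:schedules}(i), it fails with probability at most $C_1e^{-a_1c}$, for some constants $C_1,a_1>0$. Fix an integer $c_*\ge1$ such that
\begin{equation}\label{eq:cstar}
\sum_{i\ge0}C_1\exp(-a_12^ic_*)\le\tfrac12 .
\end{equation}

\emph{Step 2: starting the oscillation.} Fix $N_1$ such that $N/500\ge\sqrt N\ge2c_*$ for all $N\ge N_1$. Suppose that $X_1\ge N\ge N_1$. We describe a procedure that takes time at most $0.021N$ and aims at $H\ge N/500$.

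Among the levels $2^{-i}N/500$, $i\ge0$, let $c'$ be the one in $[c_*,2c_*)$, and let $c''$ be the one in $[\sqrt N,2\sqrt N)$. A \emph{trial} first uses $\mathsf F$ until $H\ge2c_*$, and fails if this has not happened within time $r$. It then performs doublings at the levels $c',2c',\dots,c''/2$, and fails as soon as one of them fails. A trial takes time at most $r+20\sqrt N$.

Perform trials until one succeeds, but at most $\lfloor0.001N/(r+20\sqrt N)\rfloor$ of them. After a successful trial, continue with doublings at the levels $c'',2c'',\dots,N/1000$. These take time at most $0.02N$ in total. The procedure succeeds if a trial and all these further doublings succeed, and $X_1\ge0.975N$ throughout.

For $X_1$ to fall below $0.975N$, class 1 must complete more than $0.025N$ jobs with at most $0.021N$ units of effort. This has probability at most $Ce^{-aN}$. At the cost of this term, we may count every operation that starts after such a fall as successful. All other operations start with enough jobs in class 1 for Step 1 and Lemma \ref{lem:seed} to apply.

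By \eqref{eq:cstar}, each trial then succeeds with probability at least $p_{2c_*}/2$. So all trials fail with probability at most $Ce^{-a\sqrt N}$. By Step 1, the same bound holds for a failure among the further doublings. Hence, with probability at least $1-Ce^{-a\sqrt N}$, the procedure succeeds and ends with
\begin{equation}\label{eq:lit}
X_1\ge0.975N,\qquad H\ge0.002N .
\end{equation}

\emph{Step 3: one round.} Fix $\lambda\in(1,\kappa)$. A \emph{round of size $N$} starts with $X_1\ge N\ge N_1$. It consists of the procedure of Step 2, followed by the long schedule at scale $N$. The round stops and fails if the procedure fails, or as soon as $|X|<N/2$. Otherwise it succeeds if it ends with $X_1\ge\lambda N$.

Apply Lemma \ref{lem:approx} to the long schedule, with $\delta=\min(10^{-4},\kappa-\lambda)$. By \eqref{eq:lit}, the approximating fluid solution satisfies the hypotheses of Proposition \ref{prop:schedules}(ii). Therefore a round of size $N$ fails with probability at most $Ce^{-a\sqrt N}$. It takes time at most $CN$.

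\emph{Step 4: the policy.} In its initial mode the policy uses $\mathsf L$. It waits for the next arrival, then waits a further half unit of time, and sets $N=X_1$. If $N\ge N_1$, it performs rounds of sizes $N,\lambda N,\lambda^2N,\dots$. It returns to the start of its initial mode if $N<N_1$, if a round fails, or if the network becomes empty.

By Step 3 there is $N_0\ge N_1$ such that for $N\ge N_0$ all rounds succeed with probability at least $1/2$. Suppose that the awaited job has $s_{1,i}>1/2$, and that at least $N_0$ jobs arrive in the following half unit of time. Then the network does not empty during the wait, and $N\ge N_0$. This event has a fixed positive probability. So after each return to the initial mode, the probability of never returning again is bounded away from zero.

Almost surely, then, an infinite sequence of successful rounds starts at some time $t_0$, with some size $N$. During the round of size $\lambda^iN$ we have $|X(t)|\ge\lambda^iN/2$ and $t\le t_0+C\lambda^iN$. This proves \eqref{eq:linear}.
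\end{proof}

The fluid model depends on the means only. So Theorem \ref{thm:unstable} with exponential service times, Proposition \ref{prop:chen} and Theorem \ref{thm:stable} give the announced counterexample.

\begin{corollary}\label{cor:main}
Let $J\ge3$ and $\min(0.92,\,3/\sqrt{J-2})\le\rho<1$. Under Assumption \ref{as:reg}, the network of Section \ref{sec:design} is globally rate stable, although its fluid model is not weakly stable. The network with the same means and exponential service times is not globally rate stable.
\end{corollary}

The following complement shows that infinitely many switches in finite time are essential to the fluid instability. No search among piecewise linear solutions can detect it. The proof is in the Appendix.

\begin{proposition}\label{prop:PL}
Let $J=3$ and $\rho<1$. Every fluid solution for which $D$ is piecewise linear, with finitely many pieces on each bounded interval, reaches zero in finite time and stays there.
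\end{proposition}

\section{Dependence on a Parameter}\label{sec:theta}

For a single queue, the smoothness condition of \cite[Section 8]{CCGGR} can be checked from the bound
\begin{equation}\label{eq:density}
|\xi_\theta(x)-\xi_{\theta'}(x)|\le Ce^{-ax}|\theta-\theta'|
\end{equation}
on the density $\xi_\theta$ of the service time. Together with stability and an exponential moment, it gives Lipschitz continuity of the invariant measure and of the solution of the Poisson equation. One might expect the same for a network, at least near a parameter value at which it is globally stable. This is false.

Let $J=3$. For $k\ge2$, let $s_k$ be uniform on $[m_k-\eta,m_k+\eta]$. Let $s_1$ have the density
\begin{equation}\label{eq:family}
\xi_\theta=\frac{1-\theta^2}{2\eta}\,\one_{[1-\eta,\,1+\eta]}+\frac{\theta^2}{2}\,\one_{[0,2]},\qquad-1<\theta<1 .
\end{equation}
Then \eqref{eq:density} holds, all service times are at most $2$, and their means do not depend on $\theta$. Assumption \ref{as:reg} holds for $\theta=0$, and Assumption \ref{as:irr} holds for every $\theta\ne0$.

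\begin{corollary}\label{cor:theta}
Let $J=3$ and $0.92\le\rho<1$, and consider the family \eqref{eq:family}. For $\theta=0$ the bounds \eqref{eq:moments} hold under all non-idling policies. There is one non-anticipating, non-idling policy, independent of $\theta$, with the following properties. For $\theta=0$ the process $X$ is regenerative, and its cycle length has a finite exponential moment. For every $\theta\ne0$ it satisfies \eqref{eq:linear}.
\end{corollary}

It only remains to check that the policy of Theorem \ref{thm:unstable} can be chosen independently of $\theta$. This is done in the Appendix.

\begin{remark}
Add to the state the service received by the oldest jobs, and the counters and the timer of the policy. The network becomes a Markov process; let $P_\theta$ be its kernel over one unit of time. For $\theta\ne0$ it has no invariant probability measure, so the Poisson equation cannot even be posed.

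Moreover, let $V$ be a finite nonnegative function that tends to infinity with the number of jobs. The drift condition $\int V(y)P_0(x,dy)\le\gamma V(x)+C$ with $\gamma<1$ cannot hold together with Lipschitz continuity of $P_\theta$ in the $V$-weighted norm, which is Assumption 3 of \cite{CCGGR}. Otherwise a drift condition would hold for small $\theta\ne0$ as well. The expectation of $V$ would then stay bounded, which contradicts \eqref{eq:linear} by Fatou's lemma.
\end{remark}

\section{Discussion}

From three stations on, no condition on the routing and the mean values can characterize global stability. Global stability can also be lost under an arbitrarily small change of one distribution, even when it holds with uniform exponential moments. This matters for on-line tuning of networks: stability of a nominal model under all feedback rules is not a safe hypothesis. Weak stability of the fluid model is a strictly stronger requirement than global rate stability, and it is unaffected by changes that preserve the means.

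The example has limitations. Theorem \ref{thm:stable} needs service times that lie in short intervals, and it uses the head-of-line assumption to space the departures from class 1. We have not optimized $\eps$, $\eta$ or the load thresholds. The destabilizing policy switches between priority rules, and we do not know whether a single static priority rule can play this role in some other network. It would also be useful to have a criterion for global stability with bounded service times, which would have to take the spacing of jobs into account.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:alone}]
A job needs at most $3m+3\eps+6\eta\le3/2$ units of service at stations 2 and 3 together. If they were never both empty in $[0,T]$, they would perform at least $T$ units of work, which \eqref{eq:T} excludes. So both are empty at some time $t_*\le T$. Let $i_3$ be the number of jobs that are past class 1 at time $t_*$, including those that have left. Then $i_3\le n+A(T)\le T$, and none of these jobs returns to station 2 or 3.

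For $i>i_3$, let $t_i$ be the time at which job $i$ leaves class 1. The policy is head-of-line, so
\[
t_{i+1}\ge t_i+1-\eta .
\]
Consider the timetable in which each of these jobs is served at full rate, without waiting, from time $t_i$ on. In it, job $i$ leaves class 5, its last class at station 2, by time
\[
t_i+2m+2\eps+4\eta=t_i+1-2\eps+4\eta<t_{i+1}.
\]
It leaves class 7, its last class at station 3, by time
\[
t_i+3m+3\eps+6\eta=t_i+m+1-\eps+6\eta .
\]
Job $i+1$ first reaches station 3 no earlier than $t_i+m+1-2\eta$. This is later, since $8\eta\le\eps/2$. So no two jobs meet at station 2 or 3 in the timetable. A non-idling server with a single job must serve it at full rate. By induction over the successive events, the network follows the timetable at these two stations.

Now let $4\le j\le J$, and suppose that all jobs $i>i_{j-1}$ follow the timetable until they reach station $j$. They arrive there at least $1-(2K+1)\eta\ge3/4$ apart. Every job brings at most $m+\eps+2\eta\le1/2$ units of work to this station. Let $w_i$ be the work that job $i$ finds there on arrival. Then
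\[
w_{i_{j-1}+1}\le i_{j-1}/2,\qquad w_{i+1}\le(w_i-\tfrac14)^+\quad(i>i_{j-1}).
\]
Hence every job $i>i_j:=3i_{j-1}$ finds the station empty, and leaves it before the next job arrives. Since $i_J\le3^{J-3}T=\nu$, the lemma follows.
\end{proof}

In the next three proofs we consider only interior times at which all the functions are differentiable and \eqref{eq:capacity} and \eqref{eq:priority} hold. At such a time $q_k=0$ implies $\dot q_k=0$, and therefore
\begin{equation}\label{eq:empty}
q_k=0\quad\Longrightarrow\quad\dot D_{k-1}=\dot D_k\le1/m_k .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:fill}]
We have $q_1(t)\ge q_1(0)-(1-\alpha)t>0$ for $t<b$, so $\dot D_1=1$. Let $U=m(2q_2+q_3+q_4)$. Then
\[
\dot U=2m-m(\dot D_2+\dot D_4)\ge2m-1=-4\eps .
\]
As $U(0)\ge m\,h(0)>4\eps b$, we have $h>0$ on $[0,b]$.

If $q_3>0$, then $\dot D_3=1/\eps>1/m$, so $q_4>0$ by \eqref{eq:empty}. Hence $q_2>0$ or $q_4>0$ at every time considered. By \eqref{eq:priority}, $m(\dot D_2+\dot D_4)=1$ and $\dot D_5=0$.

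If $q_4>0$, then $\dot D_2=0$. If $q_4=0$, then also $q_3=0$, and $\dot D_2=\dot D_4$ by \eqref{eq:empty}. In both cases $\dot q_5=\dot D_4\ge1/(2m)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
The sum $q_{2j-1}+q_{2j}$ decreases at rate at most $1/m$, so it is positive on $[0,t_0)$. If $q_{2j-1}>0$, then $\dot D_{2j-1}=1/\eps>1/m$, and $q_{2j}>0$ by \eqref{eq:empty}. Hence $q_{2j}>0$ almost everywhere. By \eqref{eq:priority}, $\dot D_{2j}=1/m$, and no other class at station $j$ is served.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drain}]
The sum $q_2+\dots+q_K$ decreases at rate at most $1$, so it is positive on $[0,M)$. Suppose that $q_K=0$ at one of the times considered. Let $k$ be the last nonempty class, so that $2\le k<K$. By \eqref{eq:empty},
\[
\dot D_k=\dot D_{k+1}=\dots=\dot D_K\le1 .
\]
By \eqref{eq:light}, the classes $l\ge k$ at the station of $k$ then use at most $1-3\eps$ of its capacity. This contradicts \eqref{eq:priority}. Hence $q_K>0$ almost everywhere, and class $K$ has priority at station 1.
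\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Let $S_k(t)$ be the number of class $k$ services that $t$ units of effort after time $\sigma$ would complete. Put
\[
\Delta=\frac1c\sup_{t\le c\ell}\Big(|A(\sigma+t)-A(\sigma)-\alpha t|+\sum_k|S_k(t)-t/m_k|\Big).
\]
Given the past, $S_k$ is a renewal process whose first interval is a residual service time. Let $\mu$ bound the mean residual times. By Markov's inequality, $\PP(s_k>t+2\mu\mid s_k>t)\le1/2$ for all $t$. So all the intervals have exponential tails, uniformly in the past. For each $\delta'>0$, Chernoff's bound gives $\PP(\Delta>\delta')\le Ce^{-ac}$.

It remains to show that for some $\delta'>0$ every trajectory with $\Delta\le\delta'$ is within $\delta$ of a fluid solution obeying the schedule. Otherwise there is a sequence of trajectories, each with its own scale, for which $\Delta\to0$ and none of which has this property.

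The effort given to class $k$ in $[\sigma,\sigma+ct]$, divided by $c$, is $1$-Lipschitz in $t$. Pass to a subsequence along which it converges uniformly for each $k$, and denote the limit by $m_kD_k(t)$. We may also assume that $X_k(\sigma)/c\to x_k\in[0,\infty]$. Since $\Delta\to0$,
\[
\big(X_k(\sigma+ct)-X_k(\sigma)\big)/c\to D_{k-1}(t)-D_k(t)\quad\text{uniformly on }[0,\ell].
\]
Thus $x_k+D_{k-1}(t)-D_k(t)\ge0$. If this quantity is positive or infinite, then class $k$ is nonempty in a fixed neighborhood of the scaled time $t$, for all but finitely many trajectories. Hence the equality in \eqref{eq:priority} holds almost everywhere in this neighborhood.

Put $q_k(0)=x_k$ if $x_k<\infty$, and $q_k(0)=X_k(\sigma)/c$ otherwise, and define $q$ by \eqref{eq:balance}. Far enough along the sequence, this is a fluid solution that obeys the schedule and is within $\delta$ of the trajectory. This is a contradiction.
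\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seed}]
Let $r=2\mu+1$, with $\mu$ as above. Let $i$ be the second oldest job in class 1 at time $\sigma$. Consider the following three events:
\begin{itemize}
\item the oldest job in class 1 needs at most $2\mu$ further units of service there;
\item $s_{1,i}+\dots+s_{1,i+d-1}<m$;
\item $s_{2,i}\ge m$.
\end{itemize}
Given the past, they are independent. The first has probability at least $1/2$. The second has a fixed positive probability by Assumption \ref{as:irr}, and so does the third, because $\E s_2=m$.

If all three occur, then job $i+d-1$ leaves class 1 before time $\sigma+r$. At that moment job $i$ has spent less than $m$ units of time in class 2. So the jobs $i,\dots,i+d-1$ are all in class 2, and $H\ge d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:PL}]
Consider the work that stations 2 and 3 have yet to do on the fluid present in the network. Unless both stations are empty, it decreases at rate at least $1-3\alpha/2>1/4$. So both are empty at some time.

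Suppose that both are empty at the left end of an interval on which $D$ is linear. By \eqref{eq:balance}, on this interval
\[
\dot D_7\le\dot D_6\le\dots\le\dot D_1\le1 .
\]
By \eqref{eq:light}, neither station works at full capacity, so both remain empty by \eqref{eq:capacity}. The pieces do not accumulate, so both stations remain empty forever.

From then on all the fluid is at station 1. Its workload $2q_1+q_8$ decreases at rate $1-\rho$ whenever it is positive.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:theta}]
Apart from $\alpha$ and the means, the policy of Theorem \ref{thm:unstable} involves only the numbers $\lambda$, $r$, $c_*$ and $N_1$. The numbers $p_d$ and $N_0$ occur only in its analysis.

The choice of $\lambda$ depends only on $\kappa$. All service times in the family are at most $2$, so we may take $r=5$. The number $\delta'$ in the proof of Lemma \ref{lem:approx} depends on the distributions only through their means. By Hoeffding's inequality, the bound on $\PP(\Delta>\delta')$ is uniform in $\theta$. Hence $c_*$, and with it $N_1$, can be chosen independently of $\theta$.

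The resulting policy satisfies \eqref{eq:linear} for every $\theta\ne0$. For $\theta=0$, apply Theorem \ref{thm:stable} and Remark \ref{rem:regen}.
\end{proof}

\end{document}
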